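# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR JOINT-DIAGONALIZATION ESTIMATORS OF FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

We give a short proof of asymptotic normality for the finite-mixture estimator of Bonhomme, Jochmans, and Robin (2012). The model has a known number of linearly independent components and at least three conditionally i.i.d. measurements. One deterministic expansion, obtained without eigenvector perturbation theory, covers discrete and continuous outcomes. In the discrete case it yields their root-$N$ limit theorem. In the continuous case their theorem is false as printed, as we show by example, and we prove a corrected version for the same estimator. For bounded densities, $L$ terms of a uniformly bounded or Legendre basis, and $L^2/N\to0$, the estimates are asymptotically normal around truncated versions of their targets. When the variances are nondegenerate, we give a necessary and sufficient condition for centering at the true values.

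**Keywords:** finite mixture model, joint approximate diagonalization, repeated measurements, series estimator, whitening.

## INTRODUCTION

Repeated measurements make it possible to learn a finite mixture without a parametric model for its components. Identification results of this kind are due to Hall and Zhou (2003), Kasahara and Shimotsu (2009), and Allman, Matias, and Rhodes (2009). Bonhomme, Jochmans, and Robin (2012), henceforth BJR, proposed a matching estimator. It whitens the trivariate moments by means of the bivariate ones, and then applies the joint approximate diagonalization of Cardoso and Souloumiac (1993). Their main results, Theorems 1 and 2, assert that it is asymptotically normal for discrete and for continuous outcomes.

The usual analysis of such estimators has two stages. One first studies the eigenvectors that define the whitening matrix, either by linearization, as in BJR, or by subspace perturbation bounds, as in Janzamin et al. (2020). One then invokes a perturbation theorem for the decomposition of the whitened array. BJR use Theorem 5 of Bonhomme and Robin (2009), and Kuleshov, Chaganty, and Liang (2015) use the formula of Cardoso (1994). A growing basis adds the task of tracking the dimension through both stages; see De Castro, Gassiat, and Le Corff (2015). Later work on continuous outcomes turned to other estimators. Bonhomme, Jochmans, and Robin (2016a) use a two-step re-weighting scheme. Bonhomme, Jochmans, and Robin (2016b) and Lehéricy (2017) attain univariate rates with other diagonalization schemes.

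This paper dispenses with the two stages. We expand only the product of the two estimated matrices, since nothing else enters the estimates. It is governed by a $K\times K$ matrix that satisfies two exact quadratic identities. These give consistency and a rate at once, and they reduce the limit theory to pairs of linear equations in two unknowns. A weighted norm lets the same calculation handle a growing basis. The outside tools are Weyl's inequality, the polar decomposition, and the central limit theorem.

Our Theorem 1 is BJR's Theorem 1, written without inverting a covariance matrix that is always singular. Their Theorem 2 cannot be proved as printed. Its variances omit the leading source of noise, and its rate condition allows the bias to dominate. Our Theorem 2 corrects the variances and the centering. It allows every truncation rate that BJR allow, and it needs only $L^2/N\to0$ where they impose $L^3/N\to0$.

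Several ingredients are borrowed. The plane rotation in Step 3 below is that of Cardoso and Souloumiac (1996), and the resulting linear term is Cardoso's (1994) formula adjusted for whitening. Solving linearized estimating equations jointly with a whitening constraint is familiar from independent component analysis; see Miettinen et al. (2015). Measuring noise in a weak norm, in which it is of order $N^{-1/2}$, is a known device; see Castillo and Nickl (2013).

Section I proves the expansion and treats discrete outcomes. Section II treats continuous outcomes. Section III contains the counterexample.

## I DISCRETE OUTCOMES

A latent variable $X$ takes the values $1,\dots,K$ with probabilities $\omega=(\omega_1,\dots,\omega_K)'$, where $K$ is known. Given $X$, the measurements $Y_1,\dots,Y_T$, $T\ge3$, are i.i.d. on $\{1,\dots,L\}$. Their probability vector given $X=k$ is $a_k=(a_{1k},\dots,a_{Lk})'$. Put $A\equiv(a_1,\dots,a_K)$ and $R\equiv A\operatorname{diag}[\omega]^{1/2}$, with columns $r_k$. The bivariate probability table $B$ and the slices $B(\ell)$ of the trivariate table satisfy

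$$B=RR',\qquad B(\ell)=R\operatorname{diag}[a_{\ell1},\dots,a_{\ell K}]R',\qquad \ell=1,\dots,L. \tag{1.1}$$

### 1.1 Identification

**Assumption 1.1.** $\operatorname{rank}[A]=K$, and $\omega_k>0$ for all $k$.

BJR's procedure takes symmetric approximations $\hat B$ and $\hat B(\ell)$ as input. Let the diagonal matrix $\hat\Lambda$ hold the $K$ largest eigenvalues of $\hat B$, and let $\hat Q$ hold corresponding orthonormal eigenvectors. Set $\hat C\equiv\hat\Lambda^{-1/2}\hat Q'$ and $\hat D\equiv\hat Q\hat\Lambda^{1/2}$. Let $\hat V$ be any minimizer, over orthogonal $K\times K$ matrices, of

$$\sum_{\ell=1}^L\operatorname{off}[V'\hat C\hat B(\ell)\hat C'V], \tag{1.2}$$

where $\operatorname{off}[\cdot]$ is the sum of squared off-diagonal entries. With $\hat r_k$ the columns of $\hat R\equiv\hat D\hat V$ and $c$ the vector of ones, the estimates are

$$\hat w_k\equiv c'\hat r_k,\qquad \hat\omega_k\equiv\hat w_k^2,\qquad \hat a_k\equiv\hat r_k/\hat w_k. \tag{1.3}$$

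The signs of the columns of $\hat V$ do not affect $\hat\omega_k$ or $\hat a_k$.

We show that this procedure recovers $R$, and describe how it responds to errors in its input. Write

$$E\equiv\hat B-B,\qquad E[v]\equiv\sum_{\ell=1}^L v_\ell\{\hat B(\ell)-B(\ell)\}.$$

Let $\|\cdot\|$ denote the Euclidean or spectral norm. Fix a subspace $\mathcal H\subseteq\mathbb R^L$ that contains every $a_k$. Split $v=v_0+v_\perp$, with $v_0\in\mathcal H$ and $v_\perp\perp\mathcal H$, and define

$$\|v\|_*^2\equiv\|v_0\|^2+L\|v_\perp\|^2 .$$

For a matrix, $\|\cdot\|_*^2$ is summed over columns, so that $\|UM\|_*\le\|U\|_*\|M\|$. For discrete outcomes we simply take $\mathcal H=\mathbb R^L$; the weighting is there for Section II. Let $\epsilon$ be the smallest number such that, for all $v_1,v_2,v_3$,

$$|v_1'Ev_2|\le\epsilon\|v_1\|_*\|v_2\|_*,\qquad |v_1'E[v_3]v_2|\le\epsilon\|v_1\|_*\|v_2\|_*\|v_3\|_* . \tag{1.4}$$

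Finally, let $G\equiv R(R'R)^{-1}$, with columns $g_k$, and let $d_{ij}\equiv a_i-a_j$. Define $\Xi\equiv R\Delta+EG$, where

$$\Delta_{ii}\equiv-\tfrac12\,g_i'Eg_i,\qquad \Delta_{ij}\equiv\frac{(a_j'd_{ij})\,g_i'Eg_j-g_i'E[d_{ij}]g_j}{\|d_{ij}\|^2}\quad(i\ne j). \tag{1.5}$$

The matrix $\Xi$ is linear in the input errors.

**Lemma.** *Let (1.1) hold for a real $L\times K$ matrix $A$. Suppose that the $\omega_k$ and the $K$ singular values of $A$ lie in $[1/\kappa,\kappa]$. There is an $\eta>0$ such that, whenever $L\epsilon\le\eta$, the matrix $\hat\Lambda$ is positive definite and, after the columns of $\hat V$ are suitably ordered and signed,*

$$\gamma'(\hat R-R-\Xi)=O(L\epsilon^2\|\gamma\|)\qquad\text{for all }\gamma\in\mathcal H .$$

*Both $\eta$ and the implied constant depend only on $K$ and $\kappa$.*

*Proof.* All implied constants depend only on $K$ and $\kappa$, and $\eta$ is taken small enough. Put $\delta\equiv\sqrt L\,\epsilon\le L\epsilon$. Since $\|v\|_*\le\sqrt L\|v\|$, (1.4) gives $\|Ev\|\le\delta\|v\|_*$ and $\|E\|\le L\epsilon$. By Weyl's inequality, the ordered eigenvalues of $\hat B$ and $B$ differ by at most $\|E\|$. Hence $\hat\Lambda$ is positive definite, and $\hat\Lambda^{-1}$ and $\hat C$ are $O(1)$.

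*Step 1: two identities.* For any orthogonal $V$, let $U\equiv\hat C'V$, with columns $u_k$, and let $Z\equiv R'U$. We have $U=\hat BU(V'\hat\Lambda^{-1}V)$, and the orthogonal projector $I-GR'$ annihilates $B$. Therefore

$$U-GZ=(I-GR')\,EU\,(V'\hat\Lambda^{-1}V),$$

and the $*$-norm of the right side is $O(\sqrt L\,\delta)\|U\|_*=O(L\epsilon)\|U\|_*$. Also $\|GZ\|_*=O(1)$, because the columns of $G$ lie in $\mathcal H$. It follows that

$$\|U\|_*=O(1),\qquad \|U-GZ\|_*=O(L\epsilon). \tag{1.6}$$

Let $m_{ij}\in\mathbb R^L$ have entries $u_i'\hat B(\ell)u_j$, so that the criterion (1.2) is $\sum_{i\ne j}\|m_{ij}\|^2$. From $U'\hat BU=I$ and (1.1),

$$Z'Z=I-U'EU,\qquad m_{ij}=\sum_k Z_{ki}Z_{kj}\,a_k+e_{ij}, \tag{1.7}$$

where $e_{ij}$ is defined by $v'e_{ij}=u_i'E[v]u_j$ for all $v$. By (1.4) and (1.6), $Z'Z=I+O(\epsilon)$ and $\|e_{ij}\|=O(\delta)$.

*Step 2: locating the minimizer.* By the polar decomposition of $R'\hat C'$, some $V$ makes $Z$ symmetric and positive semidefinite. For that choice, $Z=(Z'Z)^{1/2}=I+O(\epsilon)$, and the criterion is $O(\delta^2)$ by (1.7). So at $V=\hat V$, which we use from now on, $m_{ij}=O(\delta)$ for $i\neq j$. The smallest singular value of $A$ is at least $1/\kappa$, so (1.7) gives

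$$Z_{ki}Z_{kj}=O(\delta)\qquad\text{for all }k\text{ and all }i\ne j.$$

The matrices $ZZ'$ and $Z'Z$ have the same eigenvalues, so the rows of $Z$ are orthonormal up to $O(\epsilon)$. Each row thus has an entry of absolute value at least $1/(2\sqrt K)$. Its other entries must be $O(\delta)$, and so the large entry is $\pm1+O(\delta)$. Near-orthogonality puts the large entries in different columns. Reordering and re-signing the columns of $\hat V$ preserves (1.2) and, with (1.6), yields

$$\tilde\Delta\equiv Z-I=O(\delta),\qquad \|U-G\|_*=O(L\epsilon). \tag{1.8}$$

*Step 3: two equations in two unknowns.* Rotate columns $i\neq j$ of $\hat V$ through an angle $\theta$. This preserves $\|m_{ik}\|^2+\|m_{jk}\|^2$ for $k\ne i,j$, and it turns $m_{ij}$ into

$$m_{ij}\cos2\theta-\tfrac12(m_{ii}-m_{jj})\sin2\theta .$$

Minimality at $\theta=0$ gives $m_{ij}'(m_{ii}-m_{jj})=0$. Since $m_{ij}=O(\delta)$ and $m_{ii}-m_{jj}=d_{ij}+O(\delta)$, we get $m_{ij}'d_{ij}=O(\delta^2)$.

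Now substitute $Z=I+\tilde\Delta$ in (1.7). By (1.4) and (1.8), replacing $U$ by $G$ in $U'EU$ and in $U'E[d_{ij}]U$ costs $O(L\epsilon^2)=O(\delta^2)$. Hence

$$\begin{aligned}\tilde\Delta_{ij}+\tilde\Delta_{ji}&=-g_i'Eg_j+O(\delta^2),\\ \tilde\Delta_{ij}\,a_i'd_{ij}+\tilde\Delta_{ji}\,a_j'd_{ij}&=-g_i'E[d_{ij}]g_j+O(\delta^2).\end{aligned}$$

The first equation holds for $i=j$ as well. As $\|d_{ij}\|\ge1/\kappa$ for $i\neq j$, solving gives $\tilde\Delta=\Delta+O(\delta^2)$.

*Step 4: conclusion.* Because $\hat D=\hat B\hat C'$, we have $\hat R=\hat BU=RZ+EU$. Thus

$$\gamma'(\hat R-R-\Xi)=\gamma'R(\tilde\Delta-\Delta)+\gamma'E(U-G).$$

For $\gamma\in\mathcal H$, both terms are $O(L\epsilon^2\|\gamma\|)$, the second by (1.4) and (1.8). ∎

With exact input, $\epsilon=0$ and the lemma gives $\hat R=R$. Then (1.3) returns $\omega_k$ and $a_k$, so the mixture is identified up to labeling. In what follows, estimated components carry the labels supplied by the lemma.

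### 1.2 Estimation

We observe $N$ independent copies of $(Y_1,\dots,Y_T)$. As in BJR, the input may be any asymptotically linear estimator, such as symmetrized sample frequencies.

**Assumption 1.2.** The matrices $\hat B$ and $\hat B(\ell)$ are symmetric. Up to $o_p(N^{-1/2})$, their errors equal $N^{-1}\sum_nE_n$ and $N^{-1}\sum_nE_n(\ell)$, where the arrays $(E_n,E_n(1),\dots,E_n(L))$ are i.i.d. with mean zero and finite variance.

Let $\xi_{nk}$ be the $k$th column of $\Xi$ evaluated at the $n$th array. Since $L$ is fixed and $\epsilon=O_p(N^{-1/2})$, the lemma gives

$$\hat r_k-r_k=N^{-1}\sum_n\xi_{nk}+o_p(N^{-1/2}).$$

With $w_k\equiv c'r_k$, the definitions in (1.3) imply the exact identities

$$\hat\omega_k-w_k^2=(\hat w_k+w_k)\,c'(\hat r_k-r_k),\qquad \hat a_k-\frac{r_k}{w_k}=\frac1{\hat w_k}\Big(I-\frac{r_kc'}{w_k}\Big)(\hat r_k-r_k). \tag{1.9}$$

Here $w_k^2=\omega_k$ and $r_k/w_k=a_k$. The central limit theorem and Slutsky's theorem complete the proof of the first result.

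**Theorem 1.** *Under Assumptions 1.1 and 1.2, as $N\to\infty$,*

$$\sqrt N(\hat\omega-\omega)\xrightarrow{d}\mathcal N(0,\mathcal V_\Omega),\qquad \sqrt N\operatorname{vec}[\hat A-A]\xrightarrow{d}\mathcal N(0,\mathcal V_P),$$

*where $\hat A\equiv(\hat a_1,\dots,\hat a_K)$, and $\mathcal V_\Omega$ and $\mathcal V_P$ are the variances of the vectors that stack, over $k$,*

$$\zeta^\Omega_{nk}\equiv2\omega_k^{1/2}\,c'\xi_{nk},\qquad \zeta^P_{nk}\equiv\omega_k^{-1/2}(I-a_kc')\,\xi_{nk}.$$

BJR premultiply by inverse square roots of the variances. That form follows for any set of linear combinations with nonsingular variance. It is not available for all of $\operatorname{vec}[\hat A]$, because $c'\zeta^P_{nk}=0$.

BJR also express the influence functions through those of $\hat D$ and $\hat V$. Influence functions are almost surely unique, so whenever those two exist, the product rule reproduces ours. We do not need them to exist, and $B$ may have repeated eigenvalues.

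## II CONTINUOUS OUTCOMES

Now let each measurement have density $f_k$ on $[-1,1]$ given $X=k$. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of $L^2[-1,1]$, and put $\psi\equiv(\psi_1,\dots,\psi_L)'$. Redefine $a_k\equiv\int\psi f_k$. The vector $c\in\mathbb R^L$ in (1.3) is now a nonrandom integration rule.

**Assumption 2.1.** The $f_k$ are bounded by a constant $\bar f$ and are linearly independent in $L^2$, and $\omega_k>0$ for all $k$.

**Assumption 2.2.** As $L\to\infty$, $\sup_z\|\psi(z)\|=O(L)$, $\|c\|=O(1)$, and $c'a_k\to1$ for all $k$.

Assumption 2.1 follows from BJR's absolute-continuity and rank conditions. The bound on $\psi$ holds for uniformly bounded bases, which is how we read their boundedness condition, and for Legendre polynomials. It serves only to verify Lindeberg's condition, whereas BJR assume a Lyapounov condition outright. The choice $c=\int\psi$ satisfies the other two requirements, by Bessel's inequality and Parseval's identity.

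### 2.1 Identification

The matrices

$$B\equiv\mathbb E[\psi(Y_1)\psi(Y_2)'],\qquad B(\ell)\equiv\mathbb E[\psi(Y_1)\psi(Y_2)'\psi_\ell(Y_3)]$$

satisfy (1.1). Since $A'A$ converges to the Gram matrix of the $f_k$, the lemma applies with a single $\kappa$ for all large $L$. With exact input, (1.3) returns

$$\omega^L_k\equiv w_k^2=\omega_k(c'a_k)^2,\qquad r_k/w_k=a_k/(c'a_k).$$

As $L\to\infty$, $\omega_k^L\to\omega_k$ and $\psi'a_k/(c'a_k)\to f_k$ in $L^2$. The mixture is therefore identified up to labeling.

### 2.2 Estimation

For a function $h$ of $p\in\{2,3\}$ arguments, let $\bar h_n$ be its average over all ordered $p$-tuples of distinct measurements on unit $n$. Each entry of $B$ and $B(\ell)$ is estimated by $N^{-1}\sum_n\bar h_n$, with $h$ the relevant product of basis functions. The input errors are then exactly averages of i.i.d. centered arrays, and we define $E_n$ and $\xi_{nk}$ as before.

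Fix $y\in[-1,1]$, and put $\Gamma\equiv\psi(y)$ and $\tau\equiv\max\{1,\|\Gamma\|\}$. The density values, their truncated versions, and their estimates are the vectors with entries

$$F_k\equiv f_k(y),\qquad F^L_k\equiv\Gamma'a_k/(c'a_k),\qquad \hat F_k\equiv\Gamma'\hat a_k .$$

**Assumption 2.3.** $L\to\infty$ and $L^2/N\to0$.

*Size of the noise.* Any $p$ measurements have joint density at most $\bar f^{\,p}$. By Jensen's inequality,

$$\mathbb E[\bar h_n^2]\le\bar f^{\,p}\textstyle\int h^2 . \tag{2.1}$$

Let $\mathcal H$ be the span of $a_1,\dots,a_K,c,\Gamma$. Extend an orthonormal basis of $\mathcal H$ to one of $\mathbb R^L$, and divide the added vectors by $\sqrt L$. The resulting vectors $b_1,\dots,b_L$ are orthonormal for $\|\cdot\|_*$, and $\sum_i\|b_i\|^2\le K+3$. By the Cauchy–Schwarz inequality, (2.1), and $\int(v'\psi)^2=\|v\|^2$,

$$\mathbb E[\epsilon^2]\le\sum_{i,j}\mathbb E(b_i'Eb_j)^2+\sum_{i,j,l}\mathbb E(b_i'E[b_l]b_j)^2\le\frac{\bar f^2(K+3)^2+\bar f^3(K+3)^3}{N}.$$

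So $\epsilon=O_p(N^{-1/2})$, however large $L$ is. Under Assumption 2.3, $L\epsilon=o_p(1)$ and $L\epsilon^2=o_p(N^{-1/2})$.

*Linearization.* Apply the lemma with $\gamma=c$ and with $\gamma=(\Gamma-F_k^Lc)/\tau$. Both lie in $\mathcal H$ and have bounded norm, so $\gamma'\Xi=O(\epsilon)$. Since $w_k\to\omega_k^{1/2}$, the identities (1.9) give

$$\sqrt N(\hat\omega-\omega^L)=\frac1{\sqrt N}\sum_n\zeta_n^\Omega+o_p(1),\qquad \frac{\sqrt N}{\tau}(\hat F-F^L)=\frac1{\sqrt N}\sum_n\frac{\zeta_n^F}{\tau}+o_p(1), \tag{2.2}$$

where

$$\zeta^\Omega_{nk}\equiv2w_k\,c'\xi_{nk},\qquad \zeta^F_{nk}\equiv w_k^{-1}(\Gamma-F^L_kc)'\xi_{nk}.$$

Let $\mathcal V_\Omega$ and $\mathcal V_F$ be the variances of $\zeta_n^\Omega$ and $\zeta_n^F$.

*Normality.* The vectors $g_i$ and $d_{ij}$ are combinations of the $a_k$ with bounded coefficients. By (1.5), each entry of a summand in (2.2) is therefore a combination, with bounded coefficients, of a fixed number of terms $\bar h_n-\mathbb E[\bar h_n]$. Each $h$ is a product of two or three functions. At most one of them is $\gamma'\psi$, and the others are truncated densities $a_k'\psi$.

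By (2.1), these terms have bounded variance, and replacing each $a_k'\psi$ by $f_k$ changes them by $o(1)$ in mean square. This changes the normalized sums by $o_p(1)$ and their variances by $o(1)$. After the replacement, the summands are bounded by $O(L)=o(\sqrt N)$, so Lindeberg's condition holds.

This proves part (i) of the following theorem. Part (ii) follows by passing to subsequences. For part (iii), a change of center adds a nonrandom vector to the standardized statistic, and the limit is preserved exactly when that vector tends to zero.

**Theorem 2.** *Let Assumptions 2.1–2.3 hold, and fix $y\in[-1,1]$.*

*(i) The matrices $\mathcal V_\Omega$ and $\mathcal V_F/\tau^2$ are bounded. Along any subsequence on which they converge, $\sqrt N(\hat\omega-\omega^L)$ and $\sqrt N(\hat F-F^L)/\tau$ converge in distribution to centered normal vectors with the limiting variances.*

*(ii) If the eigenvalues of $\mathcal V_\Omega$, respectively $\mathcal V_F/\tau^2$, are bounded away from zero, then*

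$$\mathcal V_\Omega^{-1/2}\sqrt N(\hat\omega-\omega^L)\xrightarrow{d}\mathcal N(0,I_K),\qquad\text{respectively}\qquad \mathcal V_F^{-1/2}\sqrt N(\hat F-F^L)\xrightarrow{d}\mathcal N(0,I_K).$$

*(iii) In (ii), $\omega^L$ may be replaced by $\omega$ if and only if $\sqrt N(\omega^L-\omega)\to0$. Likewise, $F^L$ may be replaced by $F$ if and only if $\sqrt N(F^L-F)/\tau\to0$.*

If $\psi_1$ is constant and $c=\int\psi$, then $c'a_k=1$ and $\omega^L=\omega$. The weights then have no truncation bias and converge at the parametric rate. If $\tau^2\asymp L$ and $F^L-F=O(L^{-\alpha})$, the condition on the densities in (iii) holds when $NL^{-1-2\alpha}\to0$. This is the undersmoothing condition for a univariate density.

**Remark.** The eigenvalue condition on $\mathcal V_F$ holds if $\|\Gamma\|\to\infty$ and $\liminf\int\phi^2f_k>0$ for all $k$, where $\phi\equiv\Gamma'\psi/\tau$. The second requirement is met, for example, when the densities are bounded away from zero.

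To see this, note that $\Gamma/\tau$ is a unit vector whose coordinates tend to zero, so $\int\phi f_k=\Gamma'a_k/\tau\to0$. For a unit vector $t$, it follows that $t'\zeta_n^F/\tau$ equals $\bar h_n-\mathbb E[\bar h_n]$ up to $o(1)$ in mean square, where

$$h(z_1,z_2)=\phi(z_1)q(z_2),\qquad q\equiv\sum_kt_k\,g_k'\psi/w_k.$$

Given $X=k$, the projection of $\bar h_n$ on sums of functions of single measurements has variance $T^{-1}\operatorname{Var}[\phi\int qf_k+q\int\phi f_k\mid X=k]$. Also $\int qf_k=t_k/\omega_k+o(1)$. Conditioning and projection can only reduce variance, so, uniformly in $t$,

$$t'\mathcal V_Ft/\tau^2\ \ge\ T^{-1}\sum_k\frac{t_k^2}{\omega_k}\int\phi^2f_k-o(1).$$

## III AN ILLUSTRATION

BJR's Theorem 2 centers $\hat F$ at $F$ whenever $L^3/N\to0$ and $NL^{-3-2\alpha}\to0$, where $L^{-\alpha}$ bounds the truncation error. The following example shows that no choice of variance matrix makes this true.

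Take $K=2$, $T=3$, equal weights, the basis $2^{-1/2},\cos\pi z,\sin\pi z,\cos2\pi z,\dots$, and $c=\int\psi$. Let

$$f_1(z)=\frac12+\frac14\sum_{j\ge1}\frac{\cos j\pi z}{j^2}=\frac12+\frac{\pi^2}{4}\Big(\frac16-\frac{|z|}2+\frac{z^2}4\Big),\qquad f_2(z)=\frac12 .$$

These densities are positive, Lipschitz, and linearly independent. The truncation error is $O(1/L)$ uniformly in $z$, so we may take $\alpha=1$. The choice $L=2J+1\asymp N^{1/4}$ then meets both of BJR's rate conditions.

Their Lyapounov condition holds as well. It concerns the variable $g_1'E_n[d_{12}]g_2$, which converges uniformly to a continuous mean-zero function of $(Y_1,Y_2,Y_3)$. This limit is not identically zero, because on the diagonal it is a product of three nonzero affine functions of $f_1$.

At $y=0$ we have $\tau^2=J+\tfrac12$. Theorem 2(i) gives $\hat F_1-F_1^L=O_p(\sqrt{L/N})=o_p(1/J)$, while $F_1^L-F_1=-\tfrac14\sum_{j>J}j^{-2}$. Hence

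$$J(\hat F_1-F_1)\xrightarrow{p}-\tfrac14 .$$

So $\hat F_1<F_1$ with probability tending to one. Exchanging the estimated labels does not alter this, since $F_2<F_1$.

Suppose that $\mathcal V^{-1/2}\sqrt N(\hat F-F)\xrightarrow{d}\mathcal N(0,I_2)$ for some nonrandom nonsingular matrices $\mathcal V$. Then $\hat F_1-F_1$ would be a nonrandom, nonzero linear combination of an asymptotically standard normal vector. It would be negative with probability tending to one half, which is a contradiction.

The printed variances fail separately. In this example, BJR's influence functions are multiples of the single variable $g_1'E_n[d_{12}]g_2$, so their $2\times2$ variance matrices are singular. They result from treating the noise in $\hat D$ as negligible. In fact, the trivariate moments enter $\Xi$ only through $\Delta$, which is $O_p(N^{-1/2})$. The nonparametric rate comes from the bivariate term $EG$.

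## CONCLUDING REMARKS

Identification and both limit theorems follow from the two identities in (1.7). The passage from discrete to continuous outcomes requires only one second-moment bound and a check of Lindeberg's condition.

Like BJR, we take $K$ as known and study a global minimizer of (1.2). The proof uses less. It applies to any point that is stationary under plane rotations and whose criterion value is within a fixed multiple of the minimum. We do not show that a particular algorithm finds such a point, and we do not claim that $L^2/N\to0$ is the weakest possible rate condition.
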